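# False Modes of the Gamma Kernel Density Estimator for Positive Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gamma kernel estimator is recommended for positive data whose density peaks at the origin. We ask whether the estimate has the same shape. We consider a geometrically α-mixing process with bounded bivariate densities, whose marginal density is smooth, positive and of nonzero slope on an interval $[0,T]$. For deterministic bandwidths of the optimal order $n^{-2/5}$, the number of modes of the estimate in $(0,T)$ grows in probability like $n^{1/15}$, with an explicit constant. All these modes are false. The transition to a monotone estimate occurs at bandwidths of order $n^{-1/3}$. For a decreasing density and a bandwidth of optimal order, the probability that the maximum of the estimate over $[0,T]$ is at the origin tends to a universal constant smaller than $1/3$. In contrast, the local linear estimator with a smooth kernel is monotone on $[0,T]$ with probability tending to one. So is a nonnegative modification of the gamma kernel estimator, which changes the mean integrated squared error by only $O(n^{-9/10})$.

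*Key words:* Gamma kernel, Number of modes, Boundary problem, Mixing process, Rice formula, Durations.

## 1 Introduction

A density estimate is often computed in order to be looked at. With transaction durations, for example, one wants to know whether the density decreases from zero, as it does under an exponential duration model, or first rises to a mode. Symmetric kernels are unsuitable for this purpose, since they lose mass across the boundary and produce a dip at the origin.

Two standard remedies are the local linear estimator of Jones (1993) and the gamma kernel estimator of Chen (2000). Bouezmarni and Rombouts (2006) study the latter for α-mixing series. They motivate it partly as a tool for detecting multimodality, and they find in simulations that its integrated squared error is usually below that of the local linear estimator. They also display an estimate from a simulated duration series and observe that it peaks at zero, like the true density. We ask how often this happens, and how many modes the estimator creates where the density has none.

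What is known about the gamma kernel near the boundary concerns the size of the error. Chen (2000) shows that the variance is of larger order there, without affecting the leading term of the mean integrated squared error. Zhang (2010) and Malec and Schienle (2014) examine the consequences for accuracy near zero. Dobrovidov and Markovich (2014) compute the bias and variance of the derivative of the estimator. Ouimet (2026) shows that the unmodified version of the estimator is not minimax in $L^p$ for $p\ge4$.

The number of modes has been studied for symmetric kernels and i.i.d. data, following Silverman (1981). Mammen, Marron and Fisher (1992), Mammen (1995) and Konakov and Mammen (1997) obtain the asymptotic expected number on compact sets. In the univariate case, with a bandwidth of optimal order, a compact interval on which the density is positive and has nonzero slope eventually carries no mode. Geshkovski, Rigollet and Sun (2024) find the order of the expected number on the whole line for Gaussian data, where the modes come from the tails. They note that their method gives no statement in probability. We know of no mode count for asymmetric kernels or for dependent data.

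The aim of this paper is to provide one for the gamma kernel estimator. We assume geometric mixing, bounded bivariate densities, and a smooth density that is positive and strictly monotone near the origin. We find the bandwidth threshold for false modes, the limit law of their number at the threshold, and a law of large numbers for their number and positions below it. The optimal bandwidth lies below the threshold. The gamma kernel therefore creates a diverging number of modes in a region where data are plentiful. We also obtain the limit law of the position of the highest peak for a decreasing density, and give a correction for the case of nonzero slope at the origin.

Section 2 defines the estimator and the limit process. Section 3 states the results, and Section 4 applies them to the autoregressive conditional duration model. Section 5 concludes. All proofs are in the Appendix.

## 2 Gamma kernel estimator and its modes

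Let $X_1,\dots,X_n$ be observations from a strictly stationary positive process with density $f$. Write $\gamma_a(u)=u^{a-1}e^{-u}/\Gamma(a)$. The gamma kernel estimator with bandwidth $b$ is

$$\hat f_b(x)=H(\rho(x/b)),\qquad H(a)=\frac1{nb}\sum_{j=1}^n\gamma_a(X_j/b),\qquad \rho(u)=\begin{cases}u^2/4+1,&0\le u<2,\\ u,&u\ge2.\end{cases}\tag{1}$$

Fix $T>0$ and let $N$ be the number of modes, that is, local maxima, of $\hat f_b$ in $(0,T)$. Keeping $T$ fixed excludes the familiar bumps caused by isolated observations in the tail. Since $\rho$ is continuous and strictly increasing, $N$ is the number of local maxima of $H$ in $(1,T/b)$ as soon as $2b\le T$. The function $H$ is entire and not constant, so $N$ is finite.

Near the origin the estimator is described by the centred Gaussian process

$$G(a)=\int_0^\infty\gamma_a(u)\,dB(u),\qquad \operatorname{cov}(G(a),G(a'))=\frac{\Gamma(a+a'-1)}{2^{a+a'-1}\Gamma(a)\Gamma(a')},\tag{2}$$

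where $B$ is a Brownian motion. We use the version of $G$ that is holomorphic on $\operatorname{Re}a>1/2$.

## 3 Shape properties

We work under three conditions.

**Condition 1.** (condition on the dependence)
The strong mixing coefficients satisfy $\alpha(i)\le Ce^{-ci}$ for some $C,c>0$. The pairs $(X_1,X_{1+i})$ have densities that are bounded uniformly in $i\ge1$.

**Condition 2.** (condition on the density)
The density $f$ is continuously differentiable on $[0,\infty)$, and $f$ and $f'$ are bounded. Moreover $f>0$ on $[0,T]$, $f'\neq0$ on $(0,T]$, and $f'(x)\sim\kappa x^m$ as $x\downarrow0$, for some $\kappa\ne0$ and $m\ge0$.

**Condition 3.** (condition on the bandwidth)
The bandwidth is deterministic, $b\to0$ and $nb^{3/2}/(\log n)^6\to\infty$.

Under Condition 2 every mode in $(0,T)$ is false. The main case is $m=0$, where $\kappa=f'(0)$. The half-normal density has $m=1$. Put

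$$r=4m+3,\qquad \lambda=\left(\frac{f(0)}{\kappa^2\,n\,b^{2m+3}}\right)^{1/r},\qquad G_\mu(a)=G(a)+\mu\,\frac{\Gamma(a+m+1)}{(m+1)\Gamma(a)}.\tag{3}$$

The role of $\lambda$ can be explained informally. The kernel used at $x\gg b$ has width $\sqrt{bx}$, so the slope of the estimate has variance of order $n^{-1}(bx)^{-3/2}$. This exceeds $f'(x)^2$ up to a distance of order $b\lambda^2$ from the origin, and that interval holds about $\lambda$ kernel widths.

**Theorem 1.** (number of false modes)
*Assume Conditions 1–3.*

*(a) If $\lambda\to0$, then with probability tending to one $\hat f_b$ is strictly monotone on $[0,T]$, in the same direction as $f$.*

*(b) If $\lambda\to\lambda_0\in(0,\infty)$, then $N$ converges in distribution to the number $N_\mu$ of local maxima of $G_\mu$ in $(1,\infty)$, where $\mu=\operatorname{sign}(\kappa)\lambda_0^{-r/2}$. The limit is almost surely finite, $P(N_\mu=0)>0$, and $P(N_\mu\ge j)>0$ for every $j$.*

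*(c) Suppose $\lambda\to\infty$. For $0<y\le\infty$, let $N(y)$ be the number of modes in $(0,\min\{T,b\lambda^2y^2\})$. Then*

$$\frac{N(y)}{\lambda}\ \xrightarrow{P}\ \frac{\sqrt6}{2\pi}\int_0^y\exp\left(-2\sqrt\pi\,t^{r}\right)dt.\tag{4}$$

When $f'(0)\ne0$ the threshold is thus $b\asymp n^{-1/3}$. Below it, (4) with $y=\infty$ reads

$$N=(C_*+o_P(1))\left(\frac{f(0)}{f'(0)^2}\right)^{1/3}\frac1{n^{1/3}b},\qquad C_*=\frac{\sqrt6\,\Gamma(4/3)}{2\pi(2\sqrt\pi)^{1/3}}\approx0.228.\tag{5}$$

The bandwidth that minimizes the asymptotic mean integrated squared error has order $n^{-2/5}$. It produces a number of false modes of order $n^{1/15}$, at distances of order $n^{-4/15}$ from the origin. For $m=1$ the number has order $n^{1/7}$. The dependence does not enter any of the limits.

The next theorem concerns the peak at zero. Let $\hat x$ be the smallest maximizer of $\hat f_b$ on $[0,T]$, let $\Phi$ be the standard normal distribution function, and put $\sigma_0^2=\pi^2/12+(\log2)^2/2$.

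**Theorem 2.** (position of the peak)
*Assume Conditions 1–3 with $\kappa<0$, so that $f$ decreases on $[0,T]$.*

*(a) If $\lambda\to\infty$, the probability that $\hat f_b$ has a strict local minimum at zero tends to $1/2$. If $m=0$ and $\lambda\to\lambda_0\in(0,\infty)$, it tends to $\Phi(-\lambda_0^{-3/2}/\sigma_0)$.*

*(b) Almost surely, $G$ has a unique maximizer $a^*$ on $[1,\infty)$. If $\lambda\to\infty$, then $\hat x/b$ converges in distribution to $\rho^{-1}(a^*)$, and $P(\hat x=0)\to p_0=P(a^*=1)$, where*

$$0<p_0\le\frac14+\frac1{2\pi}\arcsin\frac{\log2}{\sqrt{\pi^2/6+(\log2)^2}}<\frac13 .\tag{6}$$

At the optimal bandwidth, the dip at the origin is therefore present in half of all samples in the limit. It is small, since the fluctuations of the estimate within $O(b)$ of zero have order $n^{-3/10}$. This is nevertheless larger than the order $n^{-2/5}$ of the interior fluctuations.

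We finally show that, for $m=0$, the false modes can be avoided. Let $K$ be a symmetric density supported on $[-1,1]$, and put $A_i(s)=\int_{-1}^st^iK(t)\,dt$. The local linear estimator is

$$\hat f^{LL}(x)=\frac1{nh}\sum_{j=1}^n\Lambda^{LL}\Big(\frac xh,\frac{X_j}h\Big),\qquad \Lambda^{LL}(s,u)=\frac{A_2(s)-A_1(s)(s-u)}{A_0(s)A_2(s)-A_1(s)^2}\,K(s-u).\tag{7}$$

It can take negative values. A nonnegative alternative is to keep the gamma kernel but prevent its width from falling below a level $v$:

$$\tilde f(x)=\hat f_{b(x)}(x),\qquad b(x)=\max\{b,\ \min(v,\,2v^2/x)\}.\tag{8}$$

This estimator coincides with $\hat f_b$ for $x\ge2v^2/b$.

**Theorem 3.** (estimators without false modes)
*Assume Conditions 1 and 2 with $m=0$, and suppose that $f$ has a bounded second derivative.*

*(a) If $K$ is twice continuously differentiable on the real line and $h\asymp n^{-1/5}$, then $\hat f^{LL}$ is strictly monotone on $[0,T]$ with probability tending to one.*

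*(b) If $b\asymp n^{-2/5}$ and $v\asymp n^{-3/10}$, the same holds for $\tilde f$. Moreover*

$$E\left|\int_0^\infty(\tilde f-f)^2-\int_0^\infty(\hat f_b-f)^2\right|=O(n^{-9/10}).\tag{9}$$

The correction thus leaves the leading term of the mean integrated squared error, which has order $n^{-4/5}$, unchanged.

## 4 Application to autoregressive conditional durations

Consider the stationary model of Engle and Russell (1998),

$$X_i=\psi_i\epsilon_i,\qquad \psi_i=\omega+\alpha_1X_{i-1}+\beta_1\psi_{i-1},$$

with i.i.d. standard exponential innovations, $\omega>0$, $\alpha_1,\beta_1\ge0$ and $E(\beta_1+\alpha_1\epsilon_1)^2<1$. This covers the three exponential designs of Bouezmarni and Rombouts (2006).

The process is geometrically mixing, see Carrasco and Chen (2002). The conditional density of $X_i$ given the past is at most $1/\omega$, so the bivariate densities are at most $\omega^{-2}$. The marginal density $f(x)=E(\psi_1^{-1}e^{-x/\psi_1})$ has bounded derivatives and $f'<0$ everywhere. Conditions 1 and 2 therefore hold for every $T$, with $m=0$, $f(0)=E\psi_1^{-1}$ and $\kappa=-E\psi_1^{-2}$.

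The divergence in (5) is slow. In the independent case with unit mean, the optimal bandwidth is $b=(2/n)^{2/5}$ and the leading term of (5) is about $0.17\,n^{1/15}$. At realistic sample sizes the threshold regime is the relevant approximation, and the symptom to expect is a single false bump next to the origin. Here $\lambda^{-3/2}=2^{3/5}n^{-1/10}$, and the formula of Theorem 2(a) gives the values in Table 1.

Table 1: Approximate probability of a false dip at the origin

| $n$ | 125 | 2000 | $10^6$ | $\infty$ |
|---|---|---|---|---|
| $\Phi(-\lambda^{-3/2}/\sigma_0)$ | 0.18 | 0.25 | 0.36 | 0.50 |

These are evaluations of the asymptotic formula, not simulation results. They increase with the sample size. A gamma kernel estimate that rises from the origin is therefore not, by itself, good evidence against exponential innovations.

## 5 Conclusion

Under Conditions 1 and 2, the bandwidth that is optimal for the integrated squared error of the gamma kernel estimator is too small to reproduce the shape of the density near zero. The number of false modes diverges. For a decreasing density, the peak is placed exactly at zero in less than one third of large samples. When the slope at the origin is nonzero, a lower bound on the kernel width removes both effects at no first-order cost.

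Our results do not cover data-driven bandwidths, polynomial mixing rates, or densities that vanish or are unbounded at zero. The exact value of $p_0$ is also left open.

## Appendix

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or on the running indices, and $n$ is taken large. We write $f_0=f(0)$ and

$$S(g)=\sum_{j=1}^n\{g(X_j)-Eg(X_j)\}.$$

The variable $\zeta_a$ has density $\gamma_a$, $\varphi$ is the standard normal density, and $\Psi=\Gamma'/\Gamma$.

If $Y$ and $Y'$ depend on a past and a future separated by $i$ steps, then $|\operatorname{cov}(Y,Y')|$ is bounded both by $C\alpha(i)\|Y\|_\infty\|Y'\|_\infty$ and by $C\alpha(i)^{1/2}\|Y\|_4\|Y'\|_4$, see Bosq (1996, Chapter 1). We also use four facts on Gaussian processes.

* **(G1)** A Gaussian process with $C^1$ paths and positive variance on a compact interval has almost surely only simple zeros, and none at the endpoints (Bulinskaya's lemma). Its number of downcrossings of zero is then almost surely continuous for the $C^1$ topology.
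* **(G2)** A smooth centred stationary Gaussian process $Y$ has on average $(2\pi)^{-1}(\operatorname{var}Y'/\operatorname{var}Y)^{1/2}\exp\{-u^2/(2\operatorname{var}Y)\}$ downcrossings of the level $u$ per unit time (Rice's formula). For (G1) and (G2) see Azaïs and Wschebor (2009).
* **(G3)** A continuous Gaussian process on an interval, all of whose increments have positive variance, almost surely does not attain its supremum at two points (Kim and Pollard, 1990, Lemma 2.6).
* **(G4)** A centred Gaussian measure on a separable Banach space gives positive mass to every ball around zero (Bogachev, 1998).

The proof of Lemma 2 adapts Stein's method as used by Bolthausen (1982) and the concentration argument of Chen and Shao (2004). Two further ideas come from work on random polynomials: counting zeros through weak convergence of holomorphic functions (Iksanov, Kabluchko and Marynych, 2016), and controlling them by Jensen's formula and a small ball bound (Tao and Vu, 2015).

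### Preliminary lemmas

**Lemma 1.** *Assume Condition 1 and let $f$ be bounded. Let $0<w\le1$, and let $g_1,g_2$ be complex functions with $\int|g_i|\le Cw$ and $\int|g_i|^4\le Cw$. Then*

$$E\{S(g_1)S(g_2)\}=n\int g_1g_2f+O(nw^{5/4}),\qquad E|S(g_1)|^2\le Cnw .$$

*Proof.* The product of the means is $O(w^2)$. At lag $i\ge1$ the covariance is $O(w^2)$ because the bivariate densities are bounded, and it is $O(\alpha(i)^{1/2}w^{1/2})$ by mixing. The geometric mean of the two bounds is $O(\alpha(i)^{1/4}w^{5/4})$, which is summable in $i$. The second claim follows because $\int|g_1|^2\le Cw$ by Hölder's inequality. ∎

**Lemma 2.** *Assume Condition 1 and let $f$ be bounded. Let $g$ be real with $|g|\le C$ and $\int|g|\le Cw$, where $w\le1$ and $\varepsilon=(nw)^{-1/2}\le(\log n)^{-3}$. Put $W=\varepsilon S(g)$ and $\sigma^2=EW^2$. Then, uniformly in $g$ and $w$:*

*(i) $EW^4\le C$;*

*(ii) $Ee^{itW}-e^{-\sigma^2t^2/2}\to0$ for every real $t$;*

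*(iii) if $\sigma^2\ge c$, then $P(|W-y|\le\delta)\le C\delta$ for all real $y$ and all $\delta\ge\varepsilon(\log n)^3$.*

*Proof.* Choose an integer $q\asymp\log n$ with $\alpha(q)\le n^{-10}$. Note that $\varepsilon\ge n^{-1/2}$, and that $\sigma^2\le C$ by Lemma 1. With all indices in $\{1,\dots,n\}$, put

$$\xi_j=\varepsilon\{g(X_j)-Eg(X_j)\},\quad \eta_j=\sum_{|i-j|<q}\xi_i,\quad V_j=W-\eta_j,\quad U=\sum_j\xi_j\eta_j,\quad U^*=\sum_j|\xi_j\eta_j| .$$

We have $|\xi_j|\le C\varepsilon$, $E\xi_j^2\le C/n$ and $|\eta_j|\le Cq\varepsilon$. Each term of $U$ or $U^*$ thus has second moment at most $Cq^2\varepsilon^2/n$. Terms whose indices differ by at least $3q$ have covariance $O(n^{-10})$. Hence

$$EU^*\le Cq,\qquad E(U-\sigma^2)^2+\operatorname{var}U^*\le Cq^3\varepsilon^2.\tag{10}$$

For a $C^2$ function $\theta$, Taylor's formula gives

$$E\{W\theta(W)\}=E\{U\theta'(W)\}+\sum_jE\{\xi_j\theta(V_j)\}+R,\qquad |R|\le Cq\varepsilon\,E\Big\{U^*\sup_{|u|\le Cq\varepsilon}|\theta''(W+u)|\Big\}.\tag{11}$$

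Split $V_j=V_j^-+V_j^+$ into the terms before and after $j$. Since $E\xi_j=0$, two applications of the covariance inequality give

$$|E\{\theta_1(V_j^-)\,\xi_j\,\theta_2(V_j^+)\}|\le Cn^{-10}\,\|\theta_1(V_j^-)\|_\infty\|\theta_2(V_j^+)\|_\infty .\tag{12}$$

(i) Take $\theta(x)=x^3$. Expanding $V_j^3$ and using (12) with $|V_j^\pm|\le Cn$, the sum in (11) is $O(n^{-6})$. By (10), $|R|\le Cq^2\varepsilon\le C$ and $|E(UW^2)|\le C(EW^4)^{1/2}$. Thus $EW^4\le C+C(EW^4)^{1/2}$, which proves (i).

(ii) Take $\theta(x)=e^{itx}$. By (10)–(12), the characteristic function $\phi$ of $W$ satisfies

$$\phi'(t)=-\sigma^2t\,\phi(t)+O\big((1+t^2)q^2\varepsilon\big).$$

Since $q^2\varepsilon\le C/\log n$, integrating this equation proves (ii).

(iii) Let $Q=\sup_yP(|W-y|\le\delta)$, and take

$$\theta(x)=\int_y^xe^{-(u-y)^2/(2\delta^2)}du=\frac\delta{\sqrt{2\pi}}\int_{-\infty}^\infty e^{-\delta^2t^2/2}\,\frac{\sin t(x-y)}t\,dt .$$

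The quantity $|E\{\xi_j\sin t(V_j-y)\}|$ is at most $Cn^{-10}$ by (12). It is also at most $Cn|t|$, because $E\xi_j=0$ and $|V_j|\le Cn$. It is therefore at most $Cn^{-9/2}|t|^{1/2}$, and the sum in (11) is $O(n^{-7/2}\delta^{1/2})=O(\delta)$.

The left side of (11) is $O(\delta)$, since $|\theta|\le2\delta$. For $|u|\le Cq\varepsilon\le\delta$ we have $|\theta''(x+u)|\le C\delta^{-1}e^{-(x-y)^2/(4\delta^2)}$. Covering the line by intervals of length $2\delta$ shows that $Ee^{-(W-y)^2/(4\delta^2)}\le CQ$. So (10) gives

$$|R|\le C\frac{q\varepsilon}\delta\,(qQ+q^{3/2}\varepsilon)\le\frac{CQ}{\log n}+C\delta .$$

Finally, (10) gives $E\{U\theta'(W)\}\ge\sigma^2e^{-1/2}P(|W-y|\le\delta)-C\delta$. Inserting these bounds in (11) and taking the supremum over $y$ yields $cQ\le C\delta+CQ/\log n$. This proves (iii). ∎

From now on Conditions 1–3 are in force. Let $M(a)=EH(a)=\int\gamma_a(u)f(bu)\,du$. We divide the range of $a$ into the interval $[1,100]$ and the windows $[k^2,(k+1)^2]$, for $10\le k\le k_n=\lfloor\sqrt{T/b}\rfloor$. For complex $z$ with $|z|<4$, define

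$$Z_k(z)=\Big(\frac{nbk}{f_0}\Big)^{1/2}(H-M)\big((k+z)^2\big),\qquad \Delta_k(z)=\Big(\frac{nbk}{f_0}\Big)^{1/2}\frac d{dz}M\big((k+z)^2\big),\qquad F_k=Z_k'+\Delta_k .$$

The local maxima of $H$ in the $k$th window correspond to the downcrossings of zero by $F_k$ in $[0,1]$.

**Lemma 3.** *For $1\le a\le(k_n+1)^2$,*

$$\operatorname{sign}(\kappa)M'(a)\ge c\,b\,(ab)^m.\tag{13}$$

*Uniformly in $10\le k\le k_n$,*

$$E\max_{|z|\le2}\big(|Z_k(z)|^4+|Z_k'(z)|^4\big)\le C,\tag{14}$$

$$c(k/\lambda)^{r/2}\le\min_{0\le z\le1}\operatorname{sign}(\kappa)\Delta_k(z)\le\max_{|z|\le2}|\Delta_k(z)|\le C(k/\lambda)^{r/2},\tag{15}$$

$$P(|F_k(0)|\le\delta)\le C\delta\quad\text{for all }\delta\ge\delta_k=(\log n)^3(nbkf_0)^{-1/2}.\tag{16}$$

*Proof of (13).* Let $J(y)=Ef(b(\zeta_a+y))$, which is a Lipschitz function. The convolution property of gamma laws gives, for $t>0$,

$$\frac{M(a+t)-M(a)}t=\frac1{\Gamma(1+t)}\int_0^\infty\frac{J(y)-J(0)}y\,y^te^{-y}dy .$$

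Letting $t\downarrow0$ we obtain

$$M'(a)=b\,Ef'(b(\zeta_a+\chi)),\tag{17}$$

where $\chi$ is the product of a uniform variable on $(0,1)$ and a standard exponential variable, all variables being independent.

By Condition 2 there is $T'>T$ such that $\operatorname{sign}(\kappa)f'(x)\ge cx^m-C(1+x^m)1\{x>T'\}$ for all $x>0$. The variable $\zeta_a+\chi$ lies stochastically between $\zeta_a$ and $\zeta_{a+1}$, and $E\zeta_a^m\ge ca^m$. Since $(a+1)b\le T+o(1)$, Chernoff's bound and the Cauchy–Schwarz inequality show that the indicator term contributes $O(e^{-c/b})=o(b^m)$. This proves (13).

*Proof of (14).* For $a=a_1+ia_2$ with $a_1\ge1$, the product formula for the gamma function gives

$$|\gamma_a(u)|=\gamma_{a_1}(u)\prod_{j\ge0}\Big(1+\frac{a_2^2}{(a_1+j)^2}\Big)^{1/2}\le e^{a_2^2/a_1}\gamma_{a_1}(u).\tag{18}$$

Also $\sup\gamma_{a_1}\le Ca_1^{-1/2}$ by Stirling's formula. If $a=(k+z)^2$ with $|z|<4$ and $k\ge10$, then $a_1\ge k^2/5$ and $|a-k^2|\le Ck$. So $g_{k,z}(t)=k\gamma_{(k+z)^2}(t/b)$ satisfies

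$$|g_{k,z}|\le C,\qquad\int|g_{k,z}|\le Ckb.\tag{19}$$

Now $Z_k(z)=(nbkf_0)^{-1/2}S(g_{k,z})$. Lemma 2(i) with $w=kb$, applied to real and imaginary parts, gives $E|Z_k(z)|^4\le C$. Cauchy's formula on $|z|=3$ then gives (14).

*Proof of (15).* The lower bound follows from (13) and (3). For the upper bound, note that $|f'(x)|\le Cx^m$ for all $x>0$, and that $\int\gamma_a=1$ also for complex $a$. By (18), with $a=(k+z)^2$,

$$|M(a)-f(bk^2)|\le Cb^{m+1}E\{|\zeta_{a_1}-k^2|(\zeta_{a_1}+k^2)^m\}\le Cb^{m+1}k^{2m+1}.$$

Cauchy's formula and (3) finish the argument.

*Proof of (16).* We have $Z_k'(0)=(nbkf_0)^{-1/2}S(\dot g_k)$, where $\dot g_k=\partial_zg_{k,z}|_{z=0}$ also satisfies (19), by Cauchy's formula. Since $f$ is bounded below on a neighbourhood of $[0,T]$ in $[0,\infty)$, Lemma 1 gives

$$\operatorname{var}Z_k'(0)\ge c\int_{-1}^1\dot g_k\big(b(k^2+ks)\big)^2ds-Cb^{1/8}.$$

The function

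$$\dot g_k(b(k^2+ks))=2k^2\{\log(k^2+ks)-\Psi(k^2)\}\,\gamma_{k^2}(k^2+ks)$$

does not depend on $n$, has at most one zero in $[-1,1]$, and tends to $2s\varphi(s)$ as $k\to\infty$. The variance is therefore bounded below uniformly in $k$, and Lemma 2(iii) gives (16). ∎

In the next lemma, convergence is in distribution for the locally uniform topology on holomorphic functions. It thus includes convergence of derivatives.

**Lemma 4.** *(i) On $\operatorname{Re}a>3/4$, the process $G_n=(nb/f_0)^{1/2}(H-M)$ converges to $G$. If $\operatorname{sign}(\kappa)\lambda^{-r/2}\to\mu\in\mathbb R$, then $(nb/f_0)^{1/2}(H-f_0)$ converges to $G_\mu$.*

*(ii) Suppose that $\lambda\to\infty$ and $k/\lambda\to t\in(0,\infty)$. On $|z|<2$, the process $F_k$ converges to $Z'+2\operatorname{sign}(\kappa)t^{r/2}$, where $Z$ is centred Gaussian with covariance $e^{-(z-z')^2}/(2\sqrt\pi)$ on the real line. If also $l/\lambda\to t'\in(0,\infty)$ with $t'\ne t$, then $F_k$ and $F_l$ converge jointly to independent limits.*

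*Proof.* A family of random holomorphic functions with locally bounded second moments is tight, by Cauchy's formula and Montel's theorem. Its limit is determined by the finite-dimensional laws on a real interval.

(i) The integrals of $|\gamma_a|$ and $|\gamma_a|^4$ are locally bounded on $\operatorname{Re}a>3/4$. Lemma 1 with $w=b$ gives tightness and convergence of the covariances to (2). For real $a\ge1$ the kernels are bounded, so Lemma 2(ii) applies to their linear combinations. This proves the first claim. The second follows by dominated convergence from

$$\Big(\frac{nb}{f_0}\Big)^{1/2}\{M(a)-f_0\}=\operatorname{sign}(\kappa)\lambda^{-r/2}\int\gamma_a(u)\,\frac{f(bu)-f_0}{\kappa b^{m+1}}\,du ,\tag{20}$$

since the fraction is bounded by $Cu^{m+1}$ and tends to $u^{m+1}/(m+1)$.

(ii) By (3), $(b\lambda^2)^{r/2}=f_0/(\kappa^2nb^{3/2})\to0$. Hence $bk^2\to0$, and $k\le k_n$ eventually. For real $z$, Stirling's formula shows that the density $s\mapsto k\gamma_{(k+z)^2}(k^2+ks)$ converges pointwise to $\varphi(s-2z)$. It is uniformly bounded, and it converges in $L^1$ by Scheffé's lemma. By Lemma 1,

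$$E\{Z_k(z)Z_k(z')\}\to\int\varphi(s-2z)\varphi(s-2z')\,ds=\frac{e^{-(z-z')^2}}{2\sqrt\pi}.$$

Similarly, $|E\{Z_k(z)Z_l(z')\}|\le C\lambda\int\gamma_{(k+z)^2}\gamma_{(l+z')^2}+o(1)$. The two gamma densities are $O(1/\lambda)$, their standard deviations are $O(\lambda)$, and their means are at least $c\lambda^2$ apart. By Chebyshev's inequality this covariance tends to zero.

Lemma 2(ii) with $w=\lambda b$ and the bound (14) now give the joint convergence of $(Z_k,Z_l)$ to two independent copies of $Z$.

For the drift, $(\zeta_{(k+z)^2}+\chi)/k^2$ tends to one in probability and has bounded moments. So (17) and Condition 2 give $\Delta_k(z)\to2\operatorname{sign}(\kappa)t^{r/2}$ for real $z$. By (15) and Vitali's theorem, this convergence is locally uniform on $|z|<2$. ∎

We also record the behaviour of $G$ at infinity. By (18), $k\,E|G((k+z)^2)|^2\le C$ for $|z|<4$ and $k\ge10$. Gaussianity and Cauchy's formula give

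$$E\max_{[k^2,(k+1)^2]}\big(G^4+G'^4\big)\le Ck^{-2}.$$

Summing over $k$ shows that, almost surely,

$$G(a)\to0\quad\text{and}\quad G'(a)\to0\qquad\text{as }a\to\infty.\tag{21}$$

### Proof of Theorem 1

Let $E_k$ be the event that $\operatorname{sign}(\kappa)F_k\le0$ somewhere on $[0,1]$. By (14), (15) and Markov's inequality, $P(E_k)\le C(\lambda/k)^{2r}$. Hence, for every integer $L\ge10$,

$$P\big(\operatorname{sign}(\kappa)H'\le0\text{ somewhere on }[L^2,T/b]\big)\le C\lambda^{2r}L^{1-2r}.\tag{22}$$

**(a)** Apply (22) with $L=10$. On $[1,100]$, Lemma 4(i) gives $\max|G_n'|=O_P(1)$, while (13) gives $\operatorname{sign}(\kappa)(nb/f_0)^{1/2}M'\ge c\lambda^{-r/2}\to\infty$. So $\operatorname{sign}(\kappa)H'>0$ on $[1,T/b]$ with probability tending to one.

**(b)** The derivative of $\Gamma(a+m+1)/\Gamma(a)$ is continuous, positive and asymptotic to $(m+1)a^m$. It is thus bounded away from zero on $[1,\infty)$. By (21), $G_\mu'$ has no zeros for large $a$, so $N_\mu$ is finite.

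For fixed $L$, Lemma 4(i) and (G1) show that the number of local maxima of $H$ in $(1,L^2)$ converges in distribution to that of $G_\mu$. Letting $L\to\infty$ and using (22) proves the convergence of $N$.

By (21), $G'$ is a centred Gaussian element of the space of continuous functions on $[1,\infty)$ that vanish at infinity. By (G4), with positive probability it is everywhere smaller in modulus than the derivative of the drift. Then $N_\mu=0$.

The functions $\partial_a\gamma_a(u)=\{\log u-\Psi(a)\}\gamma_a(u)$ are linearly independent for distinct values of $a$. The values of $G_\mu'$ at $2j$ points therefore have a nondegenerate normal law. They show the sign pattern $+,-,\dots,+,-$ with positive probability, and then $N_\mu\ge j$.

**(c)** Let $D_k$ be the number of local maxima of $H$ in $[k^2,(k+1)^2)$ for $10\le k\le k_n$, and put $D_k=0$ otherwise.

*Step 1: moment bounds.* Let $\Omega_n$ be the event that $|F_k(0)|>\delta_k$ for all $10\le k\le k_n$. By (16) and Condition 3,

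$$P(\Omega_n^c)\le C(\log n)^3\Big(\frac{k_n}{nb}\Big)^{1/2}\le\frac{C(\log n)^3}{(nb^{3/2})^{1/2}}\to0 .$$

Jensen's formula bounds the number of zeros of $F_k$ in the closed unit disc, and gives

$$D_k\log2\le\log^+\max_{|z|=2}|F_k(z)|+\log^+\frac1{|F_k(0)|}.$$

By (14) and (15), the first term has second moment at most $C\log^2(2+k/\lambda)$. By (16), the second moment of the last term on $\Omega_n$ is at most $C\int_0^\infty se^{-s}ds$. Since $D_k=0$ outside $E_k$, the Cauchy–Schwarz inequality yields

$$E(D_k^21_{\Omega_n})\le C\log^2(2+k/\lambda),\qquad E(D_k1_{\Omega_n})\le C(\lambda/k)^r\log(2+k/\lambda).\tag{23}$$

*Step 2: finite $y$.* Let $D(t)$ be the number of downcrossings of zero by $Z'+2\operatorname{sign}(\kappa)t^{r/2}$ in $[0,1]$. We have $\operatorname{var}Z'=1/\sqrt\pi$ and $\operatorname{var}Z''=6/\sqrt\pi$, so (G2) gives

$$ED(t)=\frac{\sqrt6}{2\pi}\exp(-2\sqrt\pi\,t^r).$$

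By Lemma 4(ii) and (G1), for distinct $t,t'>0$ the pair $(D_{\lfloor\lambda t\rfloor},D_{\lfloor\lambda t'\rfloor})$ converges in distribution to independent variables distributed as $D(t)$ and $D(t')$. Bounded convergence, applied to the mean and to the second moment, gives for each fixed $L$

$$\int_0^y\min(D_{\lfloor\lambda t\rfloor},L)\,dt\ \xrightarrow{P}\ \int_0^yE\min(D(t),L)\,dt .$$

By the first bound in (23), the part removed by the truncation has expectation at most $C_y/L$ on $\Omega_n$. Letting $L\to\infty$, we get

$$\int_0^yD_{\lfloor\lambda t\rfloor}\,dt\ \xrightarrow{P}\ \int_0^yED(t)\,dt .$$

The difference between $N(y)$ and $\lambda\int_0^yD_{\lfloor\lambda t\rfloor}dt$ is at most $D_{\lfloor\lambda y\rfloor}$ plus the number of local maxima of $H$ in $(1,100)$. Both are $O_P(1)$, by Lemma 4 and (G1). This proves (4) for finite $y$.

*Step 3: $y=\infty$.* By the second bound in (23),

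$$\limsup_{n\to\infty}\ \lambda^{-1}E\{(N-N(y))1_{\Omega_n}\}\le C\int_y^\infty t^{-r}\log(2+t)\,dt .$$

The right side tends to zero as $y\to\infty$, which completes the proof. ∎

### Proof of Theorem 2

We have $\partial_a\gamma_a(u)|_{a=1}=\{\log u-\Psi(1)\}e^{-u}$. The variable $\log\zeta_1$ has mean $\Psi(1)$ and variance $\pi^2/6$. Therefore

$$\operatorname{var}G(1)=\tfrac12,\qquad\operatorname{var}G'(1)=\sigma_0^2,\qquad\operatorname{cov}(G(1),G'(1))=-\tfrac12\log2.\tag{24}$$

**(a)** The origin is a strict local minimum of $\hat f_b$ if $H'(1)>0$, and a strict local maximum if $H'(1)<0$. By Lemma 4(i), $(nb/f_0)^{1/2}H'(1)$ converges in distribution to $G'(1)$ when $\lambda\to\infty$. It converges to $G'(1)-\lambda_0^{-3/2}$ when $m=0$ and $\lambda\to\lambda_0$. This proves (a).

**(b)** By (2), the correlation of $G(a)$ and $G(a')$ tends to zero as $a'\to\infty$ with $a$ fixed. Choosing $j$ sufficiently distant points shows that $P(\sup G\le0)\le2^{-j}$ for every $j$. So $\sup G>0$ almost surely. The supremum is attained by (21), and the maximizer $a^*$ is unique by (G3).

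By (13), $M$ decreases on $[1,T/b]$. By (20), $(nb/f_0)^{1/2}\{M(1)-f_0\}\to0$. Hence $(nb/f_0)^{1/2}(H-f_0)\le G_n+o(1)$ uniformly on that interval. Since $G_n((k+z)^2)=k^{-1/2}Z_k(z)$, (14) gives, for every $\eta>0$,

$$P\Big(\max_{[L^2,T/b]}G_n>\eta\Big)\le C\eta^{-4}\sum_{k\ge L}k^{-2}\le\frac C{\eta^4L}.$$

Together with Lemma 4(i) and $\sup G>0$, this shows that

$$\lim_{L\to\infty}\limsup_{n\to\infty}P\big(\rho(\hat x/b)>L^2\big)=0 .$$

Consider a function in $C^1[1,L^2]$ with a unique maximizer and a nonzero derivative at $1$. The position of the smallest maximizer is continuous at such a function, and so is the indicator that this position equals $1$. Almost every path of $G$ is such a function. Lemma 4(i) and the continuous mapping theorem, followed by $L\to\infty$, give both convergence statements.

If $a^*=1$, then almost surely $G(1)>0$ and $G'(1)<0$. By (24), the correlation of $G(1)$ and $-G'(1)$ is

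$$\varrho=\frac{\log2}{\sqrt{\pi^2/6+(\log2)^2}}.$$

The normal quadrant probability gives $p_0\le1/4+(2\pi)^{-1}\arcsin\varrho$. Since $3(\log2)^2<\pi^2/6$, we have $\varrho<1/2$, and so $p_0<1/3$.

For the lower bound, (2) shows that the process $Y(a)=G(a)-2^{1-a}G(1)$ is independent of $G(1)$. Its paths are smooth and bounded, and $Y(1)=0$. So $Y^*=\sup_{a>1}Y(a)/(1-2^{1-a})$ is finite. The event $G(1)>Y^*$ has positive probability and implies $a^*=1$. ∎

### Proof of Theorem 3

We start with a bound used in both parts. Let $\Lambda(s,u)$ be twice continuously differentiable in $s$, with

$$\sup_u|\partial_s^i\Lambda(s,u)|+\int_0^\infty|\partial_s^i\Lambda(s,u)|\,du\le C,\qquad i=1,2.\tag{25}$$

Let $\hat g(x)=(nw)^{-1}\sum_j\Lambda(x/w,X_j/w)$, where $w$ is $h$ or $v$. Then $\hat g'(x)-E\hat g'(x)=Y(x/w)/(nw^2)$, with $Y(s)=S(\partial_s\Lambda(s,\cdot/w))$. By Lemma 2(i), $Y(s)$ and $Y'(s)$ have fourth moments at most $C(nw)^2$. On a unit interval, $\max|Y|\le\int|Y|+\int|Y'|$. So, over an interval of values of $x$ of length $\ell\ge w$,

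$$E\max|\hat g'-E\hat g'|^4\le C\,\frac\ell w\,(nw^3)^{-2}.\tag{26}$$

**(a)** The denominator in (7) is bounded away from zero for $s\ge0$, so $\Lambda^{LL}$ satisfies (25). With $\ell=T$, the bound (26) is $O(n^{-3/5})$.

The kernel vanishes for $|u-s|>1$, and it satisfies $\int\Lambda^{LL}du=1$ and $\int u\Lambda^{LL}du=s$. Differentiating gives $\int\partial_s\Lambda^{LL}du=0$ and $\int u\,\partial_s\Lambda^{LL}du=1$. A Taylor expansion of $f$ then shows that $E(\hat f^{LL})'(x)=f'(x)+O(h)$ uniformly. Since $|f'|$ is bounded away from zero on $[0,T]$, part (a) follows.

**(b)** Put $x_1=2v^2/b\asymp n^{-1/5}$. The function $\tilde f$ is continuous, so it suffices to show that it is monotone in the direction of $f$ on each of three intervals.

*On $[0,2v]$* we have $\tilde f=\hat f_v$. Theorem 1(a) applies with bandwidth $v$, because $nv^3\to\infty$.

*On $[x_1,T]$* we have $\tilde f=\hat f_b$. Apply (22) with $L=\lfloor\sqrt{x_1/b}\rfloor\asymp n^{1/10}$. The probability of failure is at most $C\lambda^6L^{-5}=O(n^{-1/10})$.

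*On $[2v,x_1]$* the estimator has the form $\hat g$ with $w=v$. Here $s=x/v\ge2$, and $\Lambda(s,\cdot)$ is the gamma density with shape $a=s^2/2$ and scale $2/s$. To check (25), put $I=u/s-1-\log(u/s)\ge0$. Stirling's formula and $s/u\le e^{1+I}$ give

$$\Lambda\le C(s/u)e^{-aI}\le Ce^{-aI/2}.$$

Moreover,

$$\partial_s\log\Lambda=s\log(u/s)-\tfrac12(u-s)+s\{\log a-\Psi(a)\}.$$

The last term and its derivative are bounded for $s\ge2$, and $|\log(u/s)|+|u/s-1|\le C(\sqrt I+I)$. The first two derivatives of $\log\Lambda$ are therefore bounded by $C(1+aI)$. Hence $|\partial_s^i\Lambda|\le Ce^{-aI/4}$ for $i=1,2$. Since $\int e^{-aI/4}du\le Cs/\sqrt a\le C$, condition (25) holds. The bound (26) is $O((v/b)(nv^3)^{-2})=O(n^{-1/10})$.

On this interval $E\tilde f(x)=Ef(b(x)\zeta_a)$, with $a=x^2/(2v^2)$ and $b(x)=2v^2/x$. The chain rule, (17) and the identity $u\gamma_a(u)=a\gamma_{a+1}(u)$ give

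$$E\tilde f'(x)=2Ef'\big(b(x)(\zeta_a+\chi)\big)-Ef'\big(b(x)\zeta_{a+1}\big).$$

Both arguments have mean at most $x_1+v\to0$. So $E\tilde f'(x)\to f'(0)\ne0$ uniformly on $[2v,x_1]$. Together with (26), this proves monotonicity.

It remains to prove (9). The two estimators agree beyond $x_1$, so it is enough to bound the mean integrated squared error of each on $[0,x_1]$. For a bandwidth $\beta\in[b,v]$, the bias of $\hat f_\beta(x)$ is $O(\beta)$ if $x<2\beta$. It is $O(\beta x)$ if $x\ge2\beta$, since the kernel then has mean $x$ and variance $\beta x$. Lemma 1 with $w=\beta\rho(x/\beta)^{1/2}$ bounds the variance by $C/(nw)$. Hence

$$E\int_0^{x_1}(\hat f_b-f)^2\le C\Big(b^3+b^2x_1^3+\frac{\sqrt{x_1/b}}n\Big),\qquad E\int_0^{x_1}(\tilde f-f)^2\le C\Big(v^3+v^4x_1+\frac{x_1}{nv}\Big).$$

Both bounds are $O(n^{-9/10})$. ∎
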